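# A Recursive Algorithm for Diagnosis of Abrupt Changes That Is Minimax up to a Vanishing Term

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the detection and isolation of an abrupt change under Nikiforov's criterion. The worst conditional mean delay is minimized subject to a mean time $\gamma$ before a false alarm of each type and a bound $\beta$ on the probability of false isolation at every change time. Known solutions are optimal to first order. We construct a randomized recursive algorithm whose delay exceeds the minimum by $O(\beta\log\beta^{-1}+\gamma^{-1/5})$, for all types of change at once, as $\beta\to0$ with $\gamma\ge(\log\beta^{-1})^{30}$. No moment condition and no condition on the geometry of the hypotheses is needed. An exponential moment condition removes the restriction on $\gamma$. When a single alternative determines the delay, we also find the constant term of the minimax delay.

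**Index Terms**—Change detection and isolation, minimax detection, optimal stopping, Shiryaev–Roberts statistic, third-order optimality.

## I. INTRODUCTION

This paper concerns *change diagnosis*: a change in distribution must be detected quickly and its type named. The minimax problem was posed by Nikiforov [8]. In [9] he required the probability of false isolation to be small at every change time, and proposed a recursive algorithm built from parallel CUSUM statistics. A lower bound for this criterion is given in [10]. Other algorithms and criteria are studied in [4], [11], [12], [15], [18], [19]. Warner and Fellouris [18] pointed out that the proof of the false isolation bound in [9] does not necessarily cover all change times. In [19] they proved a bound uniform in the change time for independent channels with a single fault.

To our knowledge, the published minimax results for diagnosis are all of *first order*: the ratio of the delay to its minimum tends to one. We strengthen the main result of [9] (Theorems 1 and 2 and Corollary 1 there) in three ways. First, the *difference* between the delay and its minimum tends to zero, at a polynomial rate in $\beta$ and $1/\gamma$, for every type of change. For detection alone, a vanishing difference was obtained by Pollak [13]. Second, neither the moment conditions of [9] nor the restriction $\log\gamma\gtrsim\log\beta^{-1}$ is needed for this. Third, when one alternative is harder to exclude than the others, we compute the minimax delay up to $o(1)$. Our proofs do not use the results of [9].

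Section II states the problem. Section III describes the algorithm, gives the results in Theorems 1–3, and ends with an example. The theorems are proved in the appendices.

## II. PROBLEM STATEMENT

### A. Model with Abrupt Changes

Let $K\ge3$, and let $P_0,\dots,P_{K-1}$ be distinct, mutually absolutely continuous distributions with densities $f_0,\dots,f_{K-1}$. Under $\mathbf P^l_{t_0}$ the observations $X_1,X_2,\dots$ are independent, with law $P_0$ for $t<t_0$ and law $P_l$ for $t\ge t_0$. Under $\mathbf P_j$ they all have law $P_j$. Put

$$Z_t(i,j)=\log\frac{f_i(X_t)}{f_j(X_t)},\qquad S_t(i,j)=\sum_{u=1}^tZ_u(i,j),\qquad \rho_{i,j}=E_iZ_1(i,j).$$

The index $l$ always lies in $\{1,\dots,K-1\}$. The range "$j\ne l$" includes $j=0$.

### B. Criterion of Optimality

A test is a pair $(N,\nu)$, where $N\ge1$ is a stopping time and $\nu\in\{1,\dots,K-1\}$ is the decision taken at time $N$ if $N<\infty$. Tests and stopping times may use auxiliary randomization independent of the observations. The delays are

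$$\bar\tau_l=\sup_{t_0\ge1}E^l_{t_0}(N-t_0+1\mid N\ge t_0),\qquad \bar\tau=\max_l\bar\tau_l. \tag{1}$$

The class $\mathcal K(\gamma,\beta)$ consists of the tests such that, for all $l$ and all $j\notin\{0,l\}$,

$$\mathbf P_0(\nu=l)\le\frac{E_0N}{\gamma},\qquad \sup_{t_0\ge1}\mathbf P^j_{t_0}(\nu=l\mid N\ge t_0)\le\beta. \tag{2}$$

The suprema are over those $t_0$ with $\mathbf P_0(N\ge t_0)>0$. By Wald's identity, the first constraint says that the test, restarted after each alarm, runs at least $\gamma$ steps on average until a false alarm of type $l$. Thus (1), (2) is the criterion of [9].

Let $n_l(\gamma,\beta)$ and $n(\gamma,\beta)$ be the infima of $\bar\tau_l$ and $\bar\tau$ over $\mathcal K(\gamma,\beta)$. The conclusion stated in [9] for its algorithm is

$$\bar\tau\sim n(\gamma,\beta)\sim\max\left\{\frac{\log\gamma}{\min_l\rho_{l,0}},\ \frac{\log\beta^{-1}}{\min_l\min_{j\notin\{0,l\}}\rho_{l,j}}\right\} \tag{3}$$

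as $\gamma\to\infty$ and $\beta\to0$ with $\log\gamma\gtrsim\log\beta^{-1}$. Except in Corollary 1, we assume

$$\beta\le\beta_0,\qquad \gamma\ge(\log\beta^{-1})^{30}. \tag{4}$$

The sufficiently small number $\beta_0>0$ and the positive constants $c,C$ depend only on $P_0,\dots,P_{K-1}$. The values of $c,C$ may change from line to line. We write

$$\begin{gathered}\alpha_0=1/\gamma,\qquad \alpha_j=\beta\ \ (j\ge1),\qquad h_j=\log\alpha_j^{-1},\qquad H=\max_jh_j,\\ \delta=\gamma^{-1/3},\qquad p=\delta^2,\qquad \theta=1-p,\qquad \eta=\gamma^{-1/4}.\end{gathered} \tag{5}$$

Under (4), $\gamma$ is large and $H\le\gamma^{1/30}$.

## III. RECURSIVE ALGORITHM AND ITS STATISTICAL PROPERTIES

### A. Recursive Algorithm

The decision functions are the Shiryaev–Roberts statistics

$$R_t(l)=(1+R_{t-1}(l))\,e^{Z_t(l,0)},\qquad l=1,\dots,K-1. \tag{6}$$

They form a vector $R_t$, whose generic value is denoted by $r$. By convention $R_t(0)=r_0=1$. We write $E_{j,r}$ for expectation under $\mathbf P_j$ with $R_0=r$. A distribution in place of $r$ means a random initial value.

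Let $U$ be uniform on $[\delta,2\delta]^K$, with coordinates indexed by $0,\dots,K-1$. Let $D_l(U)\subset(0,\infty)^{K-1}$ be regions depending measurably on $U$. For the recursion (6), put

$$T_l=\inf\{t\ge1:R_t\in D_l(U)\},\qquad M=\min_lT_l. \tag{7}$$

When $M<\infty$, let $d$ be the smallest $l$ with $T_l=M$. With $R_0=\mathbf 0$, define a number $q\in[p,1]$ and a probability measure $\mu$ by

$$\frac1q=\sum_{k\ge0}\theta^k\mathbf P_0(M>k),\qquad \mu(\cdot)=q\sum_{k\ge0}\theta^k\,\mathbf P_0\big((U,R_k)\in\cdot\,,\ M>k\big). \tag{8}$$

The test $(N^*,\nu^*)$ draws $(U,R_0)$ from $\mu$. At each time $t\ge1$ it does the following.

1. Update $R_t$ by (6).
2. If $R_t\in D_l(U)$ for some $l$, stop and declare the smallest such $l$.
3. Otherwise, with probability $q$, *clear* the state: set $R_t=\mathbf 0$ and draw a new uniform $U$.

It remains to choose the regions. Fix $l$. For $\lambda=(\lambda_j)_{j\ne l}\ge0$, let $|\lambda|=\sum_{j\neq l}\lambda_j$ and

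$$c_\lambda(r)=\sum_{j\ne l}\frac{\lambda_jr_j}{\alpha_jr_l},\qquad W_\lambda(r)=\inf_{T\ge1}E_{l,r}\big[T+c_\lambda(R_T)\big]. \tag{9}$$

The infimum is over stopping times. Let $\kappa$ be independent of the observations, with $\mathbf P(\kappa=k)=p\theta^k$ for $k\ge0$. Let $\pi$ be the law of $R_\kappa$ under $\mathbf P_0$ when (6) starts at $\mathbf 0$. Put

$$\Phi_l(\lambda)=\int W_\lambda\,d\pi,\qquad v_l=\max_{\lambda\ge0}\big\{E\,\Phi_l(\lambda+U)-(1-\eta)|\lambda|\big\}, \tag{10}$$

where coordinate $l$ of $U$ is ignored. The function being maximized is concave, and Appendix II shows that it has a maximizer $\lambda^l$. We take

$$D_l(U)=\{r:\ c_{\lambda^l+U}(r)\le W_{\lambda^l+U}(r)\}. \tag{11}$$

### B. Discussion

Like the algorithm of [9], this one updates $K-1$ statistics and stores no past observations. The regions and $q$ are computed beforehand. To sample from $\mu$, one simulates $\kappa$ prechange observations and repeats the trial if they produce an alarm.

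Clearing makes $\mu$ the exact conditional law of the state given no alarm, at every time before the change. Hence neither the delay nor the probability of false isolation depends on $t_0$. Moreover, $\mu$ is dominated, up to a factor close to one, by a law that does not depend on the regions. The diagnosis problem therefore splits into the $K-1$ stopping problems (9). The small perturbation $U$ makes (10) differentiable, which lets us treat discrete observations as well.

Several ingredients come from earlier work. The quasi-stationary start and the comparison with a geometric prior of small parameter are due to Pollak [13]. Averaging over change times with weights $\mathbf P_0(N>s)$ is used in [17]. The link between quasi-stationary laws and restarted chains is classical; see [3]. Lorden [7] reduced multihypothesis testing, without a change time, to one-sided stopping problems with error $o(1)$. For a fixed prior on the change time, diagnosis is solved by optimal stopping in [1], and higher-order approximations are given in [2]. Thresholds on ratios of Shiryaev-type statistics appear in [2], [16]. The new steps here are the minimax lower bound of Theorem 1 and the construction that attains it while meeting (2) at every change time.

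### C. Statistical Properties

We begin with a bound that holds for all tests.

**Theorem 1:** Assume (4). For every $l$ and every $\lambda\ge0$ with $|\lambda|\le1/\beta$,

$$n_l(\gamma,\beta)\ge\Phi_l(\lambda)-|\lambda|-C(\beta\log\beta^{-1}+H\delta). \tag{12}$$

The proof is in Appendix I. The main result says that the algorithm attains this bound for all $l$ at once.

**Theorem 2:** Assume (4). The test $(N^*,\nu^*)$ with the regions (11) belongs to $\mathcal K(\gamma,\beta)$. Its conditional mean delays and false isolation probabilities do not depend on $t_0$. For every $l$,

$$0\le\bar\tau_l-n_l(\gamma,\beta)\le C\big(\beta\log\beta^{-1}+\gamma^{-1/5}\big). \tag{13}$$

The same bounds hold for $\bar\tau-n(\gamma,\beta)$.

The proof is in Appendix II. One moment condition removes any relation between $\gamma$ and $\beta$.

*Corollary 1:* Suppose that $E_0e^{sZ_1(0,j)}<\infty$ for some $s>0$ and all $j\ge1$, and put $a=s/(1+s)$. There is $c_0>0$ such that, for all small $\beta$ and all $\gamma\ge1$, the test designed for $\gamma'=\max(\gamma,c_0\beta^{-a})$ and $\beta$ belongs to $\mathcal K(\gamma,\beta)$ and satisfies

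$$\bar\tau_l=n_l(\gamma,\beta)+O(\beta^{a/5})\qquad\text{for every }l,$$

uniformly in $\gamma$.

*Proof:* Take any test satisfying the second constraint in (2), and take $j\notin\{0,l\}$. Hölder's inequality gives

$$\begin{aligned}\mathbf P_0(N=t,\nu=l)&\le\mathbf P^j_t(N=t,\nu=l)^a\,\big[\mathbf P_0(N\ge t)\,E_0e^{sZ_1(0,j)}\big]^{1-a}\\&\le c_0^{-1}\beta^a\,\mathbf P_0(N\ge t)\end{aligned}$$

for a suitable $c_0$. Summing over $t$ shows that $\mathcal K(\gamma,\beta)=\mathcal K(\gamma',\beta)$. The pair $(\gamma',\beta)$ satisfies (4) for small $\beta$, so Theorem 2 applies. ∎

We now evaluate the minimax delay. Fix $l$, assume $\rho_{l,j}<\infty$ for all $j\neq l$, and put $\tilde\rho_j=\min(\rho_{l,j},\rho_{l,0})$. Consider a sequence of pairs $(\gamma,\beta)$ satisfying (4) with $\beta\to0$. Call $j^*\ne l$ *dominant for $l$* if either $j^*=0$ or $\rho_{l,j^*}<\rho_{l,0}$, and if

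$$\limsup\ \max_{j\notin\{l,j^*\}}\frac{h_j/\tilde\rho_j}{h_{j^*}/\rho_{l,j^*}}<1. \tag{14}$$

Extend the observations to all $t\in\mathbb Z$, with law $P_0$ for $t\le0$ and law $P_l$ for $t\ge1$. Put $S_k(i,0)=-\sum_{u=k+1}^0Z_u(i,0)$ for $k<0$, and

$$A(0)=1,\qquad A(i)=\sum_{k\in\mathbb Z}e^{-S_k(i,0)}\quad(i\ge1).$$

**Theorem 3:** Let $j^*$ be dominant for $l$. Suppose that under $P_l$ the variable $Z_1(l,j^*)$ is nonarithmetic and has a finite moment-generating function near zero. Let $\chi$ be the limiting overshoot of the walk $S_t(l,j^*)$ over a high level, and let $\zeta=Ee^{-\chi}$. Then

$$n_l(\gamma,\beta)=\frac{h_{j^*}+B_{l,j^*}}{\rho_{l,j^*}}+o(1),\qquad B_{l,j^*}=E\chi+\log\zeta-E\log\frac{A(l)}{A(j^*)}. \tag{15}$$

For any or all such $l$, the region (11) may be replaced by

$$\begin{gathered}D_l=\{r:\ r_l\ge e^{a_j}r_j\text{ for all }j\ne l\},\\ a_{j^*}=h_{j^*}+\log\zeta+\varepsilon,\qquad a_j=h_j+1\quad(j\ne j^*),\end{gathered} \tag{16}$$

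where $\varepsilon\downarrow0$ sufficiently slowly. The resulting test eventually belongs to $\mathcal K(\gamma,\beta)$, and each of its delays is minimal up to $o(1)$.

The proof is in Appendix III. For $j^*=0$, (15) is the expansion found in [17] for detection alone. In that case, not knowing the type of change and having to isolate it costs only $o(1)$ observations.

### D. Example

Consider the first Gaussian configuration of [9]: identity covariance and means $(0,0)$, $(1,0)$, $(3,0)$. Then $\rho_{1,0}=1/2$, $\rho_{1,2}=\rho_{2,1}=2$ and $\rho_{2,0}=9/2$. Let $\log\gamma/\log\beta^{-1}\to x$.

If $1<x<9/4$, then $0$ is dominant for $l=1$ and $1$ is dominant for $l=2$. One threshold test of the form (16) then attains both

$$n_1=2(\log\gamma+B_{1,0})+o(1),\qquad n_2=\tfrac12(\log\beta^{-1}+B_{2,1})+o(1).$$

If $x>9/4$, the second formula becomes $n_2=\frac29(\log\gamma+B_{2,0})+o(1)$. There is no dominant index for $l=1$ when $x\le1$, or for $l=2$ when $x=9/4$. In these cases Corollary 1 still gives optimality up to a vanishing term, with the regions (11).

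## IV. CONCLUSION

Under the criterion of [9], one recursive test attains the minimax delay for every type of change up to a vanishing additive term, and it controls false isolation at every change time. The test is randomized. In general its regions require the offline solution of (9) and (10), whereas under the conditions of Theorem 3 thresholds suffice. The results are asymptotic, and the exponents in (4) and (13) have not been optimized.

## APPENDIX I
## PROOF OF THEOREM 1

Fix $l$. Put

$$b=\max_{i\ne j}\int\sqrt{f_if_j}<1,\qquad \tilde c_\lambda(r)=\sum_{j\ne l}\frac{\lambda_j(1+r_j)}{\alpha_j(1+r_l)}.$$

*Lemma 1:* Let $L$ be the smallest $t\ge1$ such that $c_\lambda(R_u)\le1$ for all $u\ge t$. For all $\lambda\ge0$ and all $r$,

$$(E_{l,r}L^2)^{1/2}+W_\lambda(r)\le C\log\big(e+\tilde c_\lambda(r)\big). \tag{17}$$

Also $\Phi_l(\lambda)\le C(H+\log(1+|\lambda|))$. If $|\lambda|\le1/\beta$, then

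$$(E_{l,\pi}L^2)^{1/2}+\Phi_l(\lambda)+W_\lambda(\mathbf 0)\le CH,\qquad \int\tilde c_\lambda^{1/2}\,d\pi\le Ce^H. \tag{18}$$

*Proof:* Iterating (6) gives, for $i\ge1$,

$$R_t(i)=e^{S_t(i,0)}\Big(r_i+\sum_{k=0}^{t-1}e^{-S_k(i,0)}\Big).$$

Hence, for $t\ge1$ and every $j\ne l$,

$$\frac{R_t(j)}{R_t(l)}\le\frac{1+r_j}{1+r_l}\sum_{k=0}^{t-1}\exp\big\{-S_k(l,0)-[S_t(l,j)-S_k(l,j)]\big\}. \tag{19}$$

The square root is subadditive and $E_le^{-Z_1(l,j)/2}\le b$. Therefore $E_{l,r}c_\lambda(R_t)^{1/2}\le K\tilde c_\lambda(r)^{1/2}\,tb^t$. Markov's inequality and a union bound give

$$\mathbf P_{l,r}(L>t)\le C\tilde c_\lambda(r)^{1/2}b^{t/2}.$$

This proves the bound on $L$. Stopping at the first $t\ge1$ with $c_\lambda(R_t)\le1$ gives $W_\lambda(r)\le E_{l,r}L+1$, so (17) holds.

The other claims follow from (17) and the bounds

$$\tilde c_\lambda(r)\le|\lambda|e^H\Big(2+\sum_{j\ge1}r_j\Big),\qquad \int r_j^{1/2}d\pi\le\sum_{k\ge1}b^k\quad(j\ge1).\qquad∎$$

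*Lemma 2:* The function $W_\lambda(r)$ is measurable in $(\lambda,r)$. The infimum in (9) is attained by

$$T(\lambda)=\inf\{t\ge1:c_\lambda(R_t)\le W_\lambda(R_t)\}.$$

*Proof:* This is the standard value iteration argument. Put $V_0=0$ and

$$V_{m+1}(r)=\min\{c_\lambda(r),\,1+E_{l,r}V_m(R_1)\}.$$

These functions increase to a measurable $V$ satisfying $V=\min(c_\lambda,W)$, where $W(r)=1+E_{l,r}V(R_1)$.

The sequence $t+V_{m-t}(R_t)$, $1\le t\le m$, is a submartingale. Optional stopping, followed by $m\to\infty$, gives $W(r)\le E_{l,r}[T+c_\lambda(R_T)]$ for every $T\ge1$. In particular, $W$ is finite.

Now let $T$ be the first $t\ge1$ with $c_\lambda(R_t)\le W(R_t)$. Induction gives $W(r)=E_{l,r}[T\wedge m+V(R_{T\wedge m})]$ for all $m\ge1$. By Fatou's lemma, $W(r)\ge E_{l,r}[T+c_\lambda(R_T)]$. Hence $W=W_\lambda$ and $T$ is optimal. ∎

We also need a change of measure. Let $R^s_t$, $t\ge s$, be the recursion (6) started from $\mathbf 0$ at time $s$. For $i\ge1$, $R^s_t(i)$ is the sum over $0\le k<t-s$ of the likelihood ratios of $\mathbf P^i_{s+k+1}$ to $\mathbf P_0$ at time $t$. Thus, for any stopping time $N$ and any $g\ge0$ determined by time $N$,

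$$\sum_{k\ge0}\theta^kE^i_{s+k+1}\big[\theta^{N-s-k-1}g;\ s+k<N<\infty\big]=E_0\big[\theta^{N-s-1}R^s_N(i)\,g;\ s<N<\infty\big]. \tag{20}$$

Now take $(N,\nu)\in\mathcal K(\gamma,\beta)$ and $|\lambda|\le1/\beta$. We may assume $\bar\tau_l\le\Phi_l(\lambda)\le CH$, since otherwise this test already satisfies the required bound. We will turn the test into a stopping rule for (9).

*Step 1: a random change time.* Let $G_m=\sum_{s=0}^{m-1}\mathbf P_0(N>s)$. Define a joint law $Q$ of two indices $s,k$ and the data by

$$Q(s,k,\cdot)=G_m^{-1}\,p\theta^k\,\mathbf P^l_{s+k+1}(\,\cdot\,,\ N>s),\qquad 0\le s<m,\quad k\ge0.$$

Add an independent variable $\sigma\ge1$ with $Q(\sigma\ge t)=\theta^{t-1}$. We write $Q[\cdot]$ for expectation, and put

$$R'_t=R^s_{s+k+t},\qquad N'=N-s-k.$$

The event $\{N>s\}$ is independent of the observations after time $s$. Hence $R'_0$ has law $\pi$, and $R'$ is driven by fresh observations with law $P_l$. By (1),

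$$Q[(N')^+]\le\bar\tau_l,\qquad Q(N'>\sigma)\le p\bar\tau_l\le CpH. \tag{21}$$

By (2), $\lim_m\mathbf P_0(\nu=i)/G_m\le1/\gamma$ for every $i$. This also holds when $E_0N=\infty$. All upper bounds below are understood after taking $\limsup_{m\to\infty}$, with $\gamma$ and $\beta$ fixed. First,

$$Q(N'\le0)=G_m^{-1}\sum_{s<m}E_0[\theta^{N-s};\ s<N<\infty]\le\frac K{p\gamma}=K\delta. \tag{22}$$

*Step 2: the ratios at the alarm.* Let $\Omega_i=\{1\le N'\le\sigma,\ \nu=i\}$. Averaging over $\sigma$ and using (20) gives, for $0\le j\le K-1$,

$$Q\left[\frac{R'_{N'}(j)}{R'_{N'}(l)};\ \Omega_i\right]=\frac p{G_m}\sum_{s<m}E_0\big[\theta^{N-s-1}R^s_N(j);\ N>s,\ \nu=i\big].$$

For $j=0$ the right side is at most $\mathbf P_0(\nu=i)/G_m$. For $j\ge1$, a second use of (20) bounds it by

$$G_m^{-1}\sum_{s<m}\sum_{k\ge0}p\theta^k\,\mathbf P^j_{s+k+1}(N>s+k,\ \nu=i).$$

By (2) and $\mathbf P_0(N>s+k)\le\mathbf P_0(N>s)$, it follows that

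$$Q\left[\frac{R'_{N'}(j)}{R'_{N'}(l)};\ \Omega_i\right]\le\begin{cases}\alpha_j,&j\ne i,\\ 1,&j=i.\end{cases} \tag{23}$$

Let $\Omega'=\bigcup_{i\notin\{0,l\}}\Omega_i$. From (23), including its case $j=l$, we get

$$Q[c_\lambda(R'_{N'});\Omega_l]\le|\lambda|,\qquad Q(\Omega')\le K\beta,\qquad Q[\tilde c_\lambda(R'_{N'});\Omega']\le\frac{2K|\lambda|}\beta\le\frac{2K}{\beta^2}. \tag{24}$$

*Step 3: a stopping rule for $R'$.* Define $T$ as follows.

- On $\Omega_l$, stop at $N'$.
- On $\Omega'$, start the optimal rule of Lemma 2 at time $N'$.
- On $\{N'\le0\}$, start that rule at time $0$.
- On $\{N'>\sigma\}$, stop at the first $t\ge\sigma$ with $c_\lambda(R'_t)\le1$.

The variables $s,k,\sigma$ and the prechange data are independent of the observations driving $R'$, so $T$ is a randomized stopping time. Therefore

$$\begin{aligned}\Phi_l(\lambda)\le{}&Q[(N')^+]+Q[c_\lambda(R'_{N'});\Omega_l]+Q[W_\lambda(R'_{N'});\Omega']\\&+Q[W_\lambda(R'_0);N'\le0]+Q[(L-\sigma)^+]+Q(N'>\sigma).\end{aligned} \tag{25}$$

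The first two terms total at most $\bar\tau_l+|\lambda|$. The last two total at most $pE_{l,\pi}L^2+CpH\le CH^2\delta^2\le CH\delta$.

For the middle terms we use (17) and the inequality

$$\log(e+x)\le\log(e+y)+\sqrt{x/y},\qquad x\ge0,\ y>0.$$

With $y=\beta^{-4}$, (24) and Jensen's inequality bound the third term by $C\beta\log\beta^{-1}$. With $y=e^{4H}$, (18) and (22) bound the fourth by $CH\delta+Ce^{-H}\le CH\delta$. Substituting in (25) proves (12). ∎

## APPENDIX II
## PROOF OF THEOREM 2

We first analyze the algorithm with arbitrary regions. In the expectations $E_{l,\pi}$ and $E_{l,\mathbf 0}$, the variable $U$ is uniform and independent of everything else.

*Lemma 3:* Fix $C_1>0$. Suppose that, for every $l$:

(a) $E_{l,\pi}[R_{T_l}(j)/R_{T_l}(l)]\le(1-\eta)\alpha_j$ for all $j\ne l$;

(b) $r_j/r_l\le C_1H\beta/\delta$ for all $r\in D_l(U)$ and $j\notin\{0,l\}$;

(c) $E_{l,\pi}T_l\le C_1H$ and $E_{l,\mathbf 0}T_l\le C_1H$.

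Then, under (4), the test $(N^*,\nu^*)$ belongs to $\mathcal K(\gamma,\beta)$, its conditional characteristics do not depend on $t_0$, and

$$\bar\tau_l\le E_{l,\pi}T_l+CH\delta. \tag{26}$$

Here $\beta_0$ and $C$ may depend on $C_1$.

*Proof:* *Step 1: the conditional law of the state.* Let $\mu_0$ be the law of $(U,\mathbf 0)$. Start from $\mu$, take one observation from $P_0$, and discard the paths that raise an alarm. By (8), the remaining measure is $(\mu-q\mu_0)/\theta$, of mass $(1-q)/\theta$. The clearing step turns it into

$$(1-q)\frac{\mu-q\mu_0}\theta+q\,\frac{1-q}\theta\,\mu_0=\frac{1-q}\theta\,\mu.$$

Hence, given $N^*\ge t_0$, the state at the end of step $t_0-1$ has law $\mu$. It suffices to consider $t_0=1$.

*Step 2: a bound on the decisions.* Let $g\ge0$ be a function of $(U,R_M)$, set to zero when $M=\infty$. The Markov property, (8), and (20) with $s=0$ give

$$E_{i,\mu}[\theta^{M-1}g]=qE_{0,\mathbf 0}[\theta^{M-1}R_M(i)\,g],\qquad i\ge1. \tag{27}$$

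Dropping the event $\{M>k\}$ in (8) shows that

$$\mu\le\frac qp\,\big(\operatorname{Law}(U)\otimes\pi\big). \tag{28}$$

Take $i=l$ and $g=\mathbf 1\{d=l\}R_M(j)/R_M(l)$ in (27). Since $M=T_l$ on $\{d=l\}$, (28) and (a) yield

$$qE_{0,\mathbf 0}[\theta^{M-1}R_M(j);\ d=l]\le\frac qp(1-\eta)\alpha_j,\qquad j\ne l. \tag{29}$$

By (8), $p/q=1-E_{0,\mathbf 0}\theta^M$. Summing (29) with $j=0$ over $l$ gives $E_{0,\mathbf 0}\theta^M\le K/(p\gamma)=K\delta$. Thus

$$q/p\le1+C\delta. \tag{30}$$

*Step 3: false alarms.* By Step 1, (8), (29) and (30),

$$\mathbf P_0(N^*=t,\ \nu^*=l\mid N^*\ge t)=qE_{0,\mathbf 0}[\theta^{M-1};\ d=l]\le\frac{(1+C\delta)(1-\eta)}\gamma\le\frac1\gamma.$$

Multiplying by $\mathbf P_0(N^*\ge t)$ and summing over $t$ gives the first constraint in (2).

*Step 4: delay.* Let the observations have law $P_j$, $j\ge1$, and divide time into cycles at the clearings. The first cycle has mean length at most $E_{j,\mu}M\le(q/p)E_{j,\pi}T_j$. Each later cycle starts from $\mu_0$ and has mean length at most $C_1H$.

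Each cycle therefore ends in a clearing with probability at most $CpH\le1/2$. The expected number of later cycles is then at most $CpH$. Hence

$$\bar\tau_j\le(1+C\delta)E_{j,\pi}T_j+CpH^2,$$

which gives (26).

*Step 5: false isolation.* Keep the law $P_j$ and let $l\ne j$. Since $q\ge p$, the first cycle ends in decision $l$ with probability

$$E_{j,\mu}[(1-q)^{M-1};\ d=l]\le E_{j,\mu}[\theta^{M-1};\ d=l]\le(1+C\delta)(1-\eta)\beta,$$

by (27), (29) and (30).

For a later cycle, put $Y_t=R_t(l)/R_t(j)$ with $R_0=\mathbf 0$. Then $E_jY_1=1$ and

$$E_j(Y_{t+1}\mid X_1,\dots,X_t)=\frac{1+R_t(l)}{1+R_t(j)}\le Y_t+\frac1{1+R_t(j)}.$$

The last term has mean at most $E_je^{-S_t(j,0)/2}\le b^t$. So $E_jY_{T_l\wedge m}\le1/(1-b)$ for all $m\ge1$. By (b) and Markov's inequality, $\mathbf P_{j,\mathbf 0}(T_l<\infty)\le CH\beta/\delta$.

Multiplying by the expected number of later cycles and adding the first cycle, we get

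$$\mathbf P^j_1(\nu^*=l)\le\beta\big[(1+C\delta)(1-\eta)+CH^2\delta\big].$$

This is at most $\beta$, because $H^2\delta\le\gamma^{-4/15}$ and $\eta=\gamma^{-1/4}$. ∎

We now check (a)–(c) for the regions (11). Fix $l$.

*Condition (a).* By Lemma 2, $\Phi_l$ is an infimum of affine functions of $\lambda$, so it is concave. By Lemma 1 it is finite and grows at most logarithmically. Thus the objective in (10) is continuous on $\{\lambda\ge0\}$ and tends to $-\infty$ as $|\lambda|\to\infty$. A maximizer $\lambda^l$ therefore exists.

For $\lambda$ with positive coordinates, put

$$e_j(\lambda)=E_{l,\pi}\frac{R_{T(\lambda)}(j)}{\alpha_jR_{T(\lambda)}(l)}.$$

For every $\lambda'\ge0$,

$$\Phi_l(\lambda')\le E_{l,\pi}T(\lambda)+\sum_{j\ne l}\lambda'_je_j(\lambda),$$

with equality at $\lambda'=\lambda$. Hence $\partial_j\Phi_l=e_j$ wherever $\Phi_l$ is differentiable.

A finite concave function on an open set is locally Lipschitz and differentiable almost everywhere. Since $U$ has a density, dominated convergence gives $\partial_jE\Phi_l(\lambda+U)=Ee_j(\lambda+U)$ for all $\lambda\ge0$. The first-order conditions at $\lambda^l$ are therefore

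$$Ee_j(\lambda^l+U)\le1-\eta,\qquad\text{with equality if }\lambda^l_j>0. \tag{31}$$

As $T_l=T(\lambda^l+U)$, this proves (a). It also gives

$$E_{l,\pi}c_{\lambda^l+U}(R_{T_l})\ge(1-\eta)|\lambda^l|,\qquad E_{l,\pi}T_l\le v_l. \tag{32}$$

*Size of the multipliers.* Write $\lambda=\lambda^l+U$. By (a),

$$E_{l,\pi}\tilde c_\lambda(R_{T_l})\le\sum_{j\ne l}(\lambda^l_j+2\delta)\frac{\alpha_0+\alpha_j}{\alpha_j}\le\frac{2(|\lambda^l|+2K)}\beta.$$

On $D_l(U)$ we have $c_\lambda\le W_\lambda$. So (32), (17) and Jensen's inequality give

$$\tfrac12|\lambda^l|\le C\log\big(e+2(|\lambda^l|+2K)/\beta\big).$$

It follows that

$$|\lambda^l|\le C\log\beta^{-1}. \tag{33}$$

In particular, $|\lambda^l+U|\le1/\beta$ when $\beta_0$ is small.

*Conditions (b) and (c).* Condition (c) now follows from (18) and Lemma 2. For (b), note that

$$\tilde c_\lambda\le c_\lambda+|\lambda|e^H\le c_\lambda+e^{2H}.$$

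On $D_l(U)$, (17) gives $c_\lambda\le C\log(e+c_\lambda+e^{2H})$, and hence $c_\lambda\le CH$. Every coordinate of $\lambda$ is at least $\delta$, so (b) holds.

*Completion of the proof.* Lemma 3 and (32) show that the test is in $\mathcal K(\gamma,\beta)$ and that $\bar\tau_l\le v_l+CH\delta$. Apply Theorem 1 at $\lambda^l+U$ and average over $U$. This gives

$$n_l(\gamma,\beta)\ge v_l-\eta|\lambda^l|-2K\delta-C(\beta\log\beta^{-1}+H\delta).$$

By (33), $\eta|\lambda^l|+H\delta\le C\gamma^{1/30-1/4}\le C\gamma^{-1/5}$. This proves (13). The claim for $\bar\tau$ follows from $n\ge\max_ln_l$. ∎

## APPENDIX III
## PROOF OF THEOREM 3

Write $S_t=S_t(l,j^*)$, $\rho=\rho_{l,j^*}$, $h=h_{j^*}$ and $\Delta=E\log(A(l)/A(j^*))$. By (14), $h\ge cH$ eventually.

Let $\tau(y)=\inf\{t\ge0:S_t\ge y\}$. We use two facts about a nonarithmetic random walk with positive drift and finite third moment.

- As $y\to\infty$, the overshoot $S_{\tau(y)}-y$ converges in law to a variable $\chi$ with a continuous distribution [14, Ch. VIII].
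- The second moment of the overshoot is bounded uniformly in $y\ge0$ [6].

With Wald's identity, they give $\rho E\tau(y)=y+E\chi+o(1)$.

*Step 1: a perturbed random walk.* Use the two-sided sequence of Section III-C. Let $\kappa=\lfloor\mathcal E/|\log\theta|\rfloor$, where $\mathcal E$ is an independent standard exponential variable. Start (6) from $\mathbf 0$ at time $-\kappa$. Then $R_0$ has law $\pi$, and $\kappa\to\infty$ almost surely as $\gamma\to\infty$. For $t\ge1$,

$$Y_t:=\log\frac{R_t(l)}{R_t(j^*)}=S_t+\xi_t,\qquad \xi_t=\log\frac{A_t(l)}{A_t(j^*)},$$

where $A_t(0)=1$ and $A_t(i)=\sum_{k=-\kappa}^{t-1}e^{-S_k(i,0)}\ge1$ for $i\ge1$.

Let $I=\{l,j^*\}\setminus\{0\}$. For $i\in I$ we have $E_lZ_1(i,0)>0$. The moment assumption and the Cauchy–Schwarz inequality make $E_le^{-sZ_1(i,0)}$ finite for small $s>0$, and hence less than one for small $s>0$. Also $E_0e^{sZ_1(i,0)}<1$ for $0<s<1$. Thus $EA(i)^s<\infty$ for some $s>0$. Consequently

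$$\begin{gathered}|\xi_t|\le\xi^*:=\sum_{i\in I}\log A(i),\\ \sup_{t\ge m}|\xi_t-\xi_m|\le\omega_m:=\sum_{i\in I}\log\Big(1+\sum_{k\ge m}e^{-S_k(i,0)}\Big).\end{gathered} \tag{34}$$

These bounds do not depend on $\gamma$ or $\beta$. The variable $\xi^*$ has an exponential moment, and $E\omega_m\to0$ as $m\to\infty$.

*Step 2: the unperturbed problem.* As in [7], consider

$$w(y)=\inf_{T\ge0}E[T+e^{y-S_T}].$$

This is a concave function of $e^y$. The ratio $w(y)/e^y$ is nonincreasing and equals one for $y\le0$. It tends to zero as $y\to\infty$, because $w(y)\le E\tau(y)+1$. So $\{y:w(y)=e^y\}=(-\infty,y^*]$ for some finite $y^*$.

By the argument of Lemma 2, $\tau(y-y^*)$ is optimal. Using this rule at $y+u$, $u>0$, gives $0\le w(y+u)-w(y)\le(e^u-1)e^{y^*}$. Hence $w$ is Lipschitz. As $y\to\infty$,

$$\begin{gathered}w(y)=\frac{y-y^*+E\chi}\rho+\zeta e^{y^*}+o(1)\ge\frac y\rho+w_0+o(1),\\ w_0:=\frac{\log(\rho\zeta)+E\chi+1}\rho,\end{gathered} \tag{35}$$

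where the inequality comes from minimizing over $y^*$. Since $w\ge0$, we also have $w(y)\ge y/\rho-C$ for all $y$.

*Step 3: the lower bound.* Take $\lambda_{j^*}=1/\rho$ and all other $\lambda_j=0$. Put $x=h-\log\rho$, so that $c_\lambda(R_t)=e^{x-Y_t}$. Fix $m\ge1$ and an integrable stopping time $T\ge1$. On $\{T\ge m\}$,

$$e^{x-Y_T}\ge w(x-Y_T)\ge w(x-\xi_m-S_T)-C\omega_m.$$

On this event, the conditional mean of $T-m+w(x-\xi_m-S_T)$, given the past up to time $m$, is at least $w(x-Y_m)$. Indeed, it is the cost in the unperturbed problem of following $T$ and then continuing optimally. Therefore

$$\Phi_l(\lambda)\ge E\min\Big\{m+w(x-Y_m),\ \min_{1\le t<m}e^{x-Y_t}\Big\}-CE\omega_m.$$

After subtracting $x/\rho$, the minimum is bounded below by the integrable variable $-C-(\max_{1\le t\le m}|S_t|+\xi^*)/\rho$. Almost surely, the minimum equals its first entry for all large $x$. Fatou's lemma, (35), and $ES_m=m\rho$ give

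$$\liminf\Big(\Phi_l(\lambda)-\frac x\rho\Big)\ge w_0-\frac{E\xi_m^\infty}\rho-CE\omega_m,$$

where $\xi_m^\infty$ is $\xi_m$ with $\kappa=\infty$. As $m\to\infty$, $E\xi_m^\infty\to\Delta$ by (34). Theorem 1 now yields

$$n_l(\gamma,\beta)\ge\frac{h+\log\zeta+E\chi-\Delta}\rho+o(1). \tag{36}$$

*Step 4: crossing the dominant threshold.* Fix $\varepsilon\in(0,1]$ in (16). Put

$$a=a_{j^*},\qquad T'=\inf\{t\ge1:Y_t\ge a\},\qquad \chi'=Y_{T'}-a.$$

We show that $\chi'\to\chi$ in law, by the usual argument of nonlinear renewal theory [5]. Fix $u>0$ and $m\ge1$. Let $T''$ be the first $t>m$ with $S_t+\xi_m\ge a-u$, and let $\chi''$ be the corresponding overshoot. Conditioning on the past up to time $m$ shows that $\chi''\to\chi$ in law.

On the event $\{\omega_m\le u,\ T'>m,\ \chi''>2u\}$ we have $T'=T''$ and $|\chi'-\chi''|\le2u$. The upper limit of the probability of its complement is at most $\mathbf P(\omega_m>u)+\mathbf P(\chi\le2u)$. Letting $m\to\infty$ and then $u\to0$ proves the claim.

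On $\{\xi^*\le y\}$ we have $T'\le\tau(a+y)$, and so $\chi'\le2y+[S_{\tau(a+y)}-a-y]$. Hence

$$\mathbf P(\chi'>3y)\le\mathbf P(\xi^*>y)+Cy^{-2},$$

and $\chi'$ is uniformly integrable. Also $T'\to\infty$ almost surely, so $E\xi_{T'}\to\Delta$ by (34).

Let $T_l$ be the entrance time into the region (16). Then $T'\le T_l\le L$, where $L$ is as in Lemma 1 with all $\lambda_j=e$. In particular, $T'$ is integrable. Wald's identity now gives the first of the relations

$$ET'=\frac{a+E\chi-\Delta}\rho+o(1),\qquad Ee^{-\chi'}\to\zeta, \tag{37}$$

and the second follows from convergence in law.

*Step 5: the other thresholds.* By (14), choose $\vartheta\in(0,1)$ such that eventually $h_j/\tilde\rho_j\le\vartheta^2h/\rho$ for all $j\notin\{l,j^*\}$. Put $t_1=\vartheta h/\rho$. Doob's inequality for the exponential martingale of $S_t$, together with the exponential moment of $\xi^*$, gives

$$\mathbf P(T'\le t_1)\le\mathbf P\Big(\max_{1\le t\le t_1}S_t+\xi^*\ge a\Big)\le Ce^{-cH}.$$

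Here and below the constants may depend on $\vartheta$.

For small $s>0$, both $E_le^{-sZ_1(l,0)}$ and $E_le^{-sZ_1(l,j)}$ are at most $\exp(-s\sqrt\vartheta\,\tilde\rho_j)$. Raise (19) to the power $s\le1/2$ and apply Markov's inequality. For $t>t_1$ and $j\notin\{l,j^*\}$ we have $h_j\le\vartheta\tilde\rho_jt$, so

$$\mathbf P\big(R_t(l)<e^{a_j}R_t(j)\big)\le Ct\exp\big\{sh_j-s\sqrt\vartheta\,\tilde\rho_jt\big\}\le Cte^{-ct}.$$

Summing over $t>t_1$ and $j$ gives $\mathbf P(T_l\ne T')\le Ce^{-cH}$. Since $EL^2\le CH^2$, the Cauchy–Schwarz inequality gives $E(T_l-T')\to0$.

*Step 6: completion of the proof.* We check the conditions of Lemma 3 for the region (16). For $j\ne j^*$, the ratio in (a) is at most $\alpha_j/e$. For $j=j^*$, (37) gives, eventually,

$$Ee^{-Y_{T_l}}\le e^{-a}\big[Ee^{-\chi'}+\mathbf P(T_l\ne T')\big]=\alpha_{j^*}e^{-\varepsilon}(1+o(1))\le(1-\eta)\alpha_{j^*}.$$

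Condition (b) holds because $r_j/r_l\le\alpha_j/\zeta$ on the region. Condition (c) follows from $T_l\le L$ and Lemma 1.

The conditions of Lemma 3 concern each region separately, so regions of the forms (11) and (16) may be combined. The resulting test eventually belongs to $\mathcal K(\gamma,\beta)$. By (26) and (37),

$$\bar\tau_l\le\frac{h+\log\zeta+E\chi-\Delta+\varepsilon}\rho+o(1).$$

For the types of change that keep the region (11), the delay bound of Appendix II is unchanged. Since $\varepsilon>0$ is arbitrary, comparison with (36) proves (15). A diagonal choice of $\varepsilon\downarrow0$ proves the remaining assertion. ∎
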